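# COMPARING ILL-CONDITIONED COMPLEX SUBSPACES: UNIVERSAL TAILS AND A SHARP LIMIT TO GAUSSIAN NORMALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projection–Frobenius similarity between the column spaces of two independent complex Gaussian samples of dimension $M$ is studied under arbitrary conditioning. For subspace dimensions proportional to $M$, a common covariance with condition number $\lambda M^2$ is constructed, for any fixed $\lambda>0$, such that no deterministic centring and scaling of the similarity has a standard Gaussian limit. The order $M^2$ is shown to be exact. The Gaussian limit holds whenever the condition numbers are $o(M^2)$ and the nominal standard deviation stays of order $1/M$, as it does in the example. Gaussian tails, in contrast, are never lost. For all dimensions and all full-rank covariances, the similarity deviates from its deterministic equivalent by more than $t/M$ with probability at most $2e^{-ct^2}$, where $c$ is an absolute constant. This bound is optimal up to the value of $c$.

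***Index Terms*—** Complex Subspace Clustering, Grassmann Manifold, Condition Number, Concentration of Measure, Central Limit Theorem.

## 1. INTRODUCTION

Users of a multi-antenna system can be grouped by comparing the subspaces spanned by their channel matrices. Pereira, Mestre and Gregoratti [1, 2] do so with the similarity $s=M^{-1}\mathrm{tr}(P_1P_2)$ between the two projection matrices. They standardise it by its asymptotic mean and variance, so that pairs of different dimensions can be ranked on a common Gaussian scale. The main theorem of [1] concerns the estimation of these two parameters, and only asks the common full-rank covariance to have bounded spectral norm. Since $s$ is invariant under rescaling of the covariance, this hypothesis excludes no spectrum. In particular, it admits the very ill-conditioned covariances that arise from narrow angular spreads.

The objective of this paper is to determine how much ill-conditioning the normalisation can tolerate. The central limit theorem in [3] keeps all covariance eigenvalues in a fixed compact subset of $(0,\infty)$. For general spectra, the mean of a random projection is approximated in [4] under a stable rank condition. Dimension-free resolvent estimates are obtained in [5, 6]. They cover non-Gaussian data, but need a stability parameter of the spectrum to be small with respect to the sample size, and their errors grow with that parameter. With no assumption on the spectrum, the best bound known to us is the bounded-difference estimate (see [7] for the method), which gives fluctuations of $Ms$ of order $\sqrt M$.

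We prove three results for complex Gaussian observations.

- The fluctuations of $Ms$ are sub-Gaussian with an absolute constant, for all dimensions and full-rank covariances (Theorem 3.1).
- For proportional dimensions, the normalised similarity is asymptotically standard Gaussian if the condition numbers are $o(M^2)$ and the variance does not degenerate (Theorem 4.1 and Corollary 4.2).
- Neither statement can be improved in order. A two-level covariance attains Gaussian tails, and it defeats every deterministic normalisation once its condition number is of order $M^2$ (Theorem 5.1).

The main idea is that reweighting a Gaussian matrix by an inverse Gram determinant changes its column space in only one direction. Determinant reweighting is familiar from volume sampling [8], and the passage from a bounded coupling to a tail bound follows the size-bias method [9, 10]. We apply it to finite differences of log-determinants and sum these over dyadic scales. We also use the characteristic function method of [11] and the memoryless property of square complex Wishart matrices, which underlies the smallest eigenvalue law in [12].

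## 2. PRELIMINARIES

### 2.1. Signal Model

For $k=1,2$, let $1\le N_k<M$, let $R_k$ be an $M\times M$ positive definite matrix, and set

$$X_k=R_k^{1/2}G_k,\qquad P_k=X_k(X_k^HX_k)^{-1}X_k^H,\qquad s=\frac1M\mathrm{tr}(P_1P_2). \tag{1}$$

Here $G_1,G_2$ are independent, and $G_k$ is $M\times N_k$ with i.i.d. $\mathcal{CN}(0,1)$ entries. The condition number $\kappa_k$ is the ratio of the extreme eigenvalues of $R_k$. The null hypothesis $\mathrm H_0:R_1=R_2$ is only imposed in Section 5.

The spectral, Frobenius and trace norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. In Sections 2–4, the constants $C,c$ and those implied by $O(\cdot)$ are absolute unless they carry a subscript. We write $O_{L^4}(a)$ for a random variable with $L^4$ norm $O(a)$. We use the sub-Gaussian norm $\|Y\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{|Y|^2/a^2}\le2\}$ and its standard relations with tails, moments and centring [13, Ch. 2].

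### 2.2. Normalisation Parameters

Let $\mu_k>0$ be the unique number for which $\mathrm{tr}\,\Pi_k=N_k$, where

$$\Pi_k=R_k(R_k+\mu_kI)^{-1},\qquad \Lambda_k=\Pi_k(I-\Pi_k),\qquad V_k=\mathrm{tr}\,\Lambda_k. \tag{2}$$

For Hermitian $A$, put $\tilde A=A-V_k^{-1}\mathrm{tr}(\Lambda_kA)I$ and

$$\omega_k(A)=\frac{\mathrm{tr}(\Lambda_k\tilde A\Lambda_k\tilde A)}{V_k}+\left(\frac{\mathrm{tr}(\Lambda_k\Pi_k\tilde A)}{V_k}\right)^2\ge0. \tag{3}$$

The normalised similarity is $\tilde s=(s-\eta)/\sigma$, with

$$M\eta=\mathrm{tr}(\Pi_1\Pi_2),\qquad M^2\sigma^2=\omega_1(\Pi_2)+\omega_2(\Pi_1)+\frac{\mathrm{tr}^2(\Lambda_1\Lambda_2)}{V_1V_2}. \tag{4}$$

The quantity $\eta$ is the deterministic equivalent of [3]. Where the central limit theorem of [3] applies, its variance and (4) describe the same limit law.

**Lemma 2.1.** With $n_k=\min(N_k,M-N_k)$, we have $n_k/(1+\sqrt{\kappa_k})\le V_k\le n_k$. Moreover, $M^2\sigma^2\le1/8$.

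*Proof.* The upper bound on $V_k$ follows from $\Lambda_k\preceq\Pi_k$ and $\Lambda_k\preceq I-\Pi_k$. The eigenvalues of $R_k/\mu_k$ are either all at most $\sqrt{\kappa_k}$ or all at least $1/\sqrt{\kappa_k}$. Hence one of $I-\Pi_k$ and $\Pi_k$ dominates $I/(1+\sqrt{\kappa_k})$, which gives the lower bound.

Since $\mathrm{tr}(\Lambda_k\tilde A)=0$, the Cauchy–Schwarz inequality gives

$$\mathrm{tr}(\Lambda_k\tilde A\Lambda_k\tilde A)\le\mathrm{tr}(\Lambda_k^2\tilde A^2),\qquad \mathrm{tr}^2(\Lambda_k\Pi_k\tilde A)\le V_k\,\mathrm{tr}\big[\Lambda_k(\Pi_k-I/2)^2\tilde A^2\big].$$

Using $\Lambda_k+(\Pi_k-I/2)^2=I/4$, we obtain

$$\omega_k(A)\le\frac{\mathrm{tr}(\Lambda_k\tilde A^2)}{4V_k}\le\frac{\mathrm{tr}[\Lambda_k(A-I/2)^2]}{4V_k}.$$

Set $w_k=\mathrm{tr}(\Lambda_1\Lambda_2)/V_k\in[0,1/4]$. Then $M^2\sigma^2\le1/8-(w_1+w_2)/4+w_1w_2\le1/8$. □

## 3. FLUCTUATIONS UNDER ARBITRARY COVARIANCES

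In this section we show that the scale $1/M$, the centring $\eta$ and the Gaussian tails require no assumption on the spectra.

**Theorem 3.1.** There is an absolute constant $c>0$ such that, for all dimensions and covariances in (1) and all $t\ge0$,

$$\mathbb P\big(M|s-\eta|\ge t\big)\le2e^{-ct^2}. \tag{5}$$

Moreover, for each integer $m\ge1$, the statistic $T_m=\mathrm{tr}[(P_1P_2)^m]$ satisfies $\|T_m-\mathbb ET_m\|_{\psi_2}\le C_m$.

The second statement covers every fixed polynomial in the squared cosines of the principal angles, summed over the angles. We first treat a single observation matrix and drop the index $k$.

### 3.1. Reweighting by Inverse Determinants

Fix a Hermitian $B$ with $\|B\|\le1$. Let $U$ be an orthonormal basis of the column space of $X$, and let $\theta_1,\dots,\theta_N$ be the eigenvalues of $U^HBU$. For $f\in C^1[-1,1]$, define $L(f)=\sum_af(\theta_a)$.

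Suppose that two $N$-dimensional subspaces share a subspace of dimension $N-r$. By Cauchy interlacing, each of the two counting functions $x\mapsto\#\{a:\theta_a>x\}$ exceeds that of the common subspace by an amount in $[0,r]$. Hence the two values of $L(f)$ differ by at most

$$\epsilon=r\int_{-1}^1|f'(x)|\,dx. \tag{6}$$

**Lemma 3.2.** Let $t_1,\dots,t_r,t_1',\dots,t_r'\in(-1,1)$, with repetitions allowed, and let

$$f(\theta)=\sum_{l=1}^r\big[\log(1+t_l\theta)-\log(1+t_l'\theta)\big].$$

With $\epsilon$ as in (6), we have $\|L(f)-\mathbb EL(f)\|_{\psi_2}\le C(\sqrt\epsilon+\epsilon)$.

*Proof.* Any two $N$-dimensional subspaces share a subspace of dimension $N-\min(N,M-N)$. If $r>\min(N,M-N)$, the range of $L(f)$ therefore has length at most $\epsilon$, and we are done. We may assume that $r\le\min(N,M-N)$ and $\epsilon>0$.

Let $\mathbb P_-$ be the law of $X$ reweighted by $\prod_l\det(X^HB_lX)^{-1}$, where $B_l=I+t_lB$. Define $\mathbb P_+$ in the same way from the $t_l'$. These weights are integrable, because $\det(G^HG)$ is a product of independent Gamma variables with shapes at least $M-N+1>r$.

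The identity $\det(W)^{-1}=\pi^{-N}\int_{\mathbb C^N}e^{-z^HWz}dz$ shows that $\mathbb P_-$ is the marginal of a law on $(X,z_1,\dots,z_r)$ with weight

$$\exp\Big(-\sum_l(Xz_l)^HB_l(Xz_l)\Big).$$

Given the $z_l$, choose a unitary matrix $\Omega$ whose first $r$ columns span a space containing them. The weight only involves the first $r$ columns of $X\Omega$, so the other $N-r$ columns remain i.i.d. $\mathcal{CN}(0,R)$. Completing these with $r$ fresh columns produces a matrix with the original law $\mathbb P$.

Thus $\mathbb P_-$ and $\mathbb P$ can be coupled so that their column spaces share $N-r$ dimensions. In this coupling the values of $L(f)$ differ by at most $\epsilon$. The same holds for $\mathbb P_+$.

Since $\det(X^H(I+tB)X)=\det(X^HX)\prod_a(1+t\theta_a)$, we have $d\mathbb P_+/d\mathbb P_-=e^Y$, where $Y$ equals $L(f)$ minus a constant. Consequently,

$$\mathbb P(Y>x+\epsilon)\le\mathbb P_-(Y>x)\le e^{-x}\,\mathbb P_+(Y>x)\le e^{-x}\,\mathbb P(Y>x-\epsilon).$$

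Iterating over $x=\epsilon,3\epsilon,\dots,(2j-1)\epsilon$ gives $\mathbb P(Y>2j\epsilon)\le e^{-j^2\epsilon}$. Exchanging $\mathbb P_+$ and $\mathbb P_-$ gives the same bound for $-Y$. Hence $\mathbb P(|Y|>y)\le2e^{-y^2/(16\epsilon)}$ for all $y\ge2\epsilon$, and the claim follows by centring. □

The statistic $\mathrm{tr}(BP)$ is a derivative of a log-determinant. We recover it by Richardson extrapolation, using differences of high enough order for the factors $\sqrt\epsilon$ to be summable.

**Proposition 3.3.** For each $m\ge1$, we have $\|\mathrm{tr}[(BP)^m]-\mathbb E\,\mathrm{tr}[(BP)^m]\|_{\psi_2}\le C_m$.

*Proof.* Consider the integer polynomial

$$b(x)=\prod_{0\le j\le2m,\ j\ne m}(x-2^j)=\sum_{l=0}^{2m}b_lx^l.$$

For $0<h\le h_0=2^{-2m-2}$, set

$$g_h(\theta)=\sum_lb_l\log(1+2^lh\theta),\qquad f_h=g_{2h}-2^mg_h.$$

Since $b(1)=0$, both functions have the form required in Lemma 3.2, with $r$ depending only on $m$. Expanding the logarithms gives

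$$g_h(\theta)=\sum_{n\ge1}\frac{(-1)^{n+1}}n\,b(2^n)(h\theta)^n=a_m(h\theta)^m+O_m(h^{2m+1}),$$

where $a_m\neq0$ and the remainder is measured in $C^1[-1,1]$. In particular, $\int|f_h'|\le C_mh^{2m+1}$. Lemma 3.2 then yields

$$\|L(f_h)-\mathbb EL(f_h)\|_{\psi_2}\le C_mh^{m+1/2}.$$

With $h_j=2^{-j}h_0$, telescoping gives the uniformly convergent expansion

$$a_m\theta^m=\frac{g_{h_0}(\theta)}{h_0^m}-\sum_{j\ge1}\frac{f_{h_j}(\theta)}{(2h_j)^m}.$$

Apply $L$ and subtract expectations. By Lemma 3.2, the first term has $\psi_2$ norm at most $C_m$. The $j$th term of the series has norm at most $C_mh_j^{1/2}$, which is summable. Finally, $L(\theta^m)=\mathrm{tr}[(BP)^m]$. □

### 3.2. Location of the Mean

A single reweighting can be described explicitly, and this will also be the basis of Section 4. Rescale $R$ so that $\mu=1$, and define

$$\Pi(x)=e^xR(I+e^xR)^{-1},\qquad\Phi_B(x)=\mathrm{tr}[B(\Pi(x)-\Pi)],\qquad\beta=\Phi_I.$$

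Assume that $N\le M-2$. Let $\zeta$ be a real random variable with density

$$\varphi(x)\propto\frac{e^{(N+1)x}}{\det(I+e^xR)}.$$

Given $\zeta$, let $y\sim\mathcal{CN}(0,\Pi(\zeta))$, with the pair $(\zeta,y)$ independent of $X$. Put $Q=I-P$, and let

$$P_*=P+\frac{Qyy^HQ}{y^HQy}$$

be the projection onto the span of $X$ and $y$.

**Lemma 3.4.** Conditionally on $P_*$, the vector $y$ has law $\mathcal{CN}(0,P_*)$.

*Proof.* Take a matrix $\bar X$ with $N+1$ i.i.d. $\mathcal{CN}(0,R)$ columns and a vector $z\in\mathbb C^{N+1}$ under Lebesgue measure. Weight the pair by $e^{-\|\bar Xz\|^2}$ and normalise. Given $\bar X$, we have $z\sim\mathcal{CN}(0,(\bar X^H\bar X)^{-1})$. Hence the covariance of the Gaussian vector $\bar Xz$ is the projection onto the column space of $\bar X$.

Now condition on $z$ instead, and rotate the columns as in Lemma 3.2. Then $N$ columns remain i.i.d. and independent of $(z,\bar Xz)$, while $\bar Xz\sim\mathcal{CN}(0,\Pi(\log\|z\|^2))$. The density of $z$ is proportional to $\det(I+\|z\|^2R)^{-1}$, so $\log\|z\|^2$ has density $\varphi$. These $N$ columns and $\bar Xz$ thus have the joint law of $(X,y)$, and they span the column space of $\bar X$. □

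The density $\varphi$ has exponential tails and satisfies $\varphi'/\varphi=1-\beta$. For smooth $g$ with $g,g'$ of polynomial growth, integration by parts gives

$$\mathbb E[\beta(\zeta)g(\zeta)]=\mathbb E[g'(\zeta)+g(\zeta)]. \tag{7}$$

**Lemma 3.5.** For every $N<M$ and Hermitian $B$ with $\|B\|\le1$, we have $|\mathrm{tr}[B(\mathbb EP-\Pi)]|\le3$.

*Proof.* If $N=M-1$, then $\|P-\Pi\|_1\le\|Q\|_1+\|I-\Pi\|_1=2$.

Otherwise, Lemma 3.4 gives $\mathbb EP_*=\mathbb E[yy^H]=\mathbb E\Pi(\zeta)$. Since $\|P_*-P\|_1=1$, it suffices to show that $|\mathbb E\Phi_B(\zeta)|\le2$. Work in a basis where $\Pi=\mathrm{diag}(p_i)$. Then $\Phi_B=\beta g$, where

$$g(x)=\frac{\sum_iB_{ii}v_i(x)}{\sum_iv_i(x)},\qquad v_i(x)=\frac{p_i(1-p_i)}{1+(e^x-1)p_i}.$$

Since $v_i'/v_i\in[-1,0]$, we have $|g|\le1$ and $|g'|\le1$. The claim follows from (7). □

*Proof of Theorem 3.1.* Apply Proposition 3.3 conditionally on $P_2$, with $B=P_2$. This gives $\|T_m-\mathbb E[T_m|P_2]\|_{\psi_2}\le C_m$, and the same holds with the indices exchanged. By independence,

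$$\mathbb E[T_m|P_2]-\mathbb ET_m=\mathbb E\big[\,T_m-\mathbb E[T_m|P_1]\ \big|\ P_2\big].$$

Jensen's inequality bounds the $\psi_2$ norm of this term by $C_m$, which proves the second statement. Two applications of Lemma 3.5 give $|\mathbb ET_1-M\eta|\le6$, and (5) follows. □

## 4. GAUSSIAN APPROXIMATION

We next show that the quantities $V_k$ control the distance to the Gaussian law, whatever the ambient dimension.

**Theorem 4.1.** For all dimensions and covariances in (1) and all real $\xi$,

$$\Big|\mathbb Ee^{\mathrm i\xi M(s-\eta)}-e^{-\xi^2M^2\sigma^2/2}\Big|\le\frac{C(1+\xi^2)}{\sqrt{\min(V_1,V_2)}}.$$

**Corollary 4.2.** Assume that $N_k/M\to c_k\in(0,1)$ and $\kappa_k=o(M^2)$ for $k=1,2$, and that $\liminf M\sigma>0$. Then $\tilde s$ converges in law to $\mathcal N(0,1)$.

The corollary follows from Lemma 2.1 and Lévy's continuity theorem. Its last hypothesis is automatic for bounded condition numbers. In that case the eigenvalues of $\Pi_k$ stay away from $0$ and $1$, so the last term in (4) stays away from $0$.

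Theorem 4.1 is trivial when $\min(V_1,V_2)<30$. We again drop the index $k$ and assume that $V\ge30$. By Lemma 2.1, this ensures $N\le M-2$.

### 4.1. Linear and Quadratic Traces

Write $V(x)=\beta'(x)=\mathrm{tr}[\Pi(x)(I-\Pi(x))]$. The first three derivatives of $\Pi(x)$ have trace norm at most $V(x)$. In particular, $|V'(x)|\le V(x)$, so that $Ve^{-|x|}\le V(x)\le Ve^{|x|}$.

We have $\varphi(x)=\varphi(0)\exp(x-\int_0^x\beta)$. The upper bound on $V(x)$ shows that $\varphi(x)\ge c\varphi(0)$ for $|x|\le V^{-1/2}$, whence $\varphi(0)\le C\sqrt V$. The lower bound then gives

$$\varphi(x)\le C\sqrt V\exp\big(|x|-\tfrac V3\min(x^2,|x|)\big).$$

It follows that

$$\mathbb E\big[|\zeta|^je^{4|\zeta|}\big]\le C_jV^{-j/2},\qquad j\ge0. \tag{8}$$

For $\|B\|\le1$, Taylor's formula reads

$$\Phi_B(x)=x\,\mathrm{tr}(B\Lambda)+\tfrac{x^2}2\mathrm{tr}[B\Lambda(I-2\Pi)]+O(V|x|^3e^{|x|}). \tag{9}$$

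Insert (9) with $B=I$ into (7), and take successively $g=1$, $g=x^2$ and $g=x$. Together with (8), this gives

$$\mathbb E\zeta=O(V^{-1}),\qquad\mathbb E\zeta^3=O(V^{-2}),\qquad\mathbb E\zeta^2=V^{-1}+O(V^{-2}). \tag{10}$$

**Lemma 4.3.** For Hermitian $B_1,B_2$ of norm at most one,

$$\mathrm{tr}(B_1P)=\mathrm{tr}(B_1\Pi)+O_{L^4}(1),$$

$$\mathrm{tr}(B_1PB_2P)=\mathrm{tr}(B_1\Pi B_2\Pi)+\frac{\mathrm{tr}(B_1\Lambda)\,\mathrm{tr}(B_2\Lambda)}V+O_{L^4}(1).$$

Both formulas remain valid with $(P,\Pi)$ replaced by $(Q,I-\Pi)$.

*Proof.* The first formula combines Proposition 3.3 and Lemma 3.5. For the second, Proposition 3.3 with $m=2$ and polarisation show that it is enough to identify the mean.

Compute the covariance of $y^HB_1y$ and $y^HB_2y$ in two ways, conditioning first on $P_*$ and then on $\zeta$. By Lemma 3.4,

$$\mathbb E\,\mathrm{tr}(B_1P_*B_2P_*)+\mathrm{Cov}\big(\mathrm{tr}(B_1P_*),\mathrm{tr}(B_2P_*)\big)=\mathbb E\,\mathrm{tr}\big(B_1\Pi(\zeta)B_2\Pi(\zeta)\big)+\mathrm{Cov}\big(\Phi_{B_1}(\zeta),\Phi_{B_2}(\zeta)\big).$$

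By the first formula and $\|P_*-P\|_1=1$, the left side equals $\mathbb E\,\mathrm{tr}(B_1PB_2P)+O(1)$.

The first two derivatives of $x\mapsto\mathrm{tr}(B_1\Pi(x)B_2\Pi(x))$ are $O(Ve^{|x|})$. By (8) and (10), its mean at $\zeta$ is therefore $\mathrm{tr}(B_1\Pi B_2\Pi)+O(1)$. By (8)–(10), the last covariance equals $\mathrm{tr}(B_1\Lambda)\mathrm{tr}(B_2\Lambda)/V+O(1)$.

The formulas for $Q$ follow by expanding $Q=I-P$. □

### 4.2. Limit Law

**Proposition 4.4.** Let $A$ be Hermitian with $\|A\|\le1$, and let $D=\mathrm{tr}[A(P-\Pi)]$. Then

$$\big|\mathbb Ee^{\mathrm i\xi D}-e^{-\xi^2\omega(A)/2}\big|\le C(1+\xi^2)V^{-1/2}.$$

*Proof.* Adding a multiple of $I$ to $A$ changes neither $D$ nor $\omega(A)$. We may thus assume that $\mathrm{tr}(\Lambda A)=0$ and $\|A\|\le2$. Set

$$\gamma=\frac{\mathrm{tr}(\Lambda\Pi A)}V,\qquad\Delta=\frac{y^HQAQy}{y^HQy},\qquad\Gamma=\frac{y^HA\Pi(\zeta)Q(A-\Delta I)Qy}{y^HQy}.$$

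*Step 1: $\Delta$ is close to $-\gamma$.* Consider the four matrices

$$H=Q,\qquad QAQ,\qquad A\Pi(\zeta)Q,\qquad A\Pi(\zeta)QAQ.$$

Each has the form $H_0Q$ with $\|H_0\|\le4$. Given $(X,\zeta)$, the Gaussian quadratic form $y^HHy$ has mean $\mathrm{tr}(H\Pi(\zeta))$. Its centred $L^4$ norm is at most

$$C\|\Pi(\zeta)^{1/2}H\Pi(\zeta)^{1/2}\|_F\le C\sqrt\tau,\qquad\tau=\mathrm{tr}(Q\Pi(\zeta)).$$

By (8), we have $\|\Pi(\zeta)-\Pi\|_1=|\beta(\zeta)|=O_{L^4}(\sqrt V)$. By Lemma 4.3, this gives $\tau=V+O_{L^4}(\sqrt V)$.

We now replace $\Pi(\zeta)$ by $\Pi$ in the conditional means and apply Lemma 4.3, recalling that $\mathrm{tr}(\Lambda A)=0$. Up to errors $O_{L^4}(V^{-1/2})$, the four values of $y^HHy/V$ are respectively

$$1,\qquad-\gamma,\qquad\gamma,\qquad\mathrm{tr}(\Lambda A\Lambda A)/V. \tag{11}$$

Write $b=y^HQy$. Since $|\Delta|\le2$ and $\Delta=\Delta(1-b/V)+y^HQAQy/V$, we obtain

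$$\Delta=-\gamma+O_{L^4}(V^{-1/2}). \tag{12}$$

*Step 2: $\Gamma$ is close to $\omega(A)$.* By (11) and (12), we have $\Gamma b/V=\omega(A)+O_{L^4}(V^{-1/2})$. Moreover, $|\Gamma|\le4\sqrt{a/b}$, where $a=\|Q\Pi(\zeta)Ay\|^2$.

Given $(X,\zeta)$, each of $a$ and $b$ is a nonnegative combination of independent unit exponential variables. The total weight is at most $4\tau$ for $a$ and equals $\tau$ for $b$. By Jensen's inequality, $\mathbb E(a/\tau)^{9/2}$ and $\mathbb E(b/\tau)^{-9/10}$ are bounded by absolute constants. Hölder's inequality with exponents $6$ and $6/5$ then gives $\mathbb E|\Gamma|^{3/2}\le C$.

Writing $\Gamma=\Gamma b/V+\Gamma(1-b/V)$ and using Hölder's inequality again, we conclude that

$$\mathbb E|\Gamma-\omega(A)|\le CV^{-1/2}. \tag{13}$$

*Step 3: a differential equation.* Let

$$Z=\mathrm{tr}[A(P_*-\Pi)]+\gamma=D+\Delta+\gamma.$$

Since $Z$ is a function of $P_*$, Lemma 3.4 gives

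$$\mathbb E[Ze^{\mathrm i\xi Z}]=\mathbb E\big[e^{\mathrm i\xi Z}\big(y^HAy-\mathrm{tr}(A\Pi(\zeta))\big)\big]+\mathbb E\big[e^{\mathrm i\xi Z}\big(\Phi_A(\zeta)+\gamma\big)\big]. \tag{14}$$

In the first term, integrate by parts in $y$, conditionally on $(X,\zeta)$. The gradient of $\Delta$ with respect to $\bar y$ is $Q(A-\Delta I)Qy/b$. This is legitimate because $\Delta$ is bounded, and its gradient is $O(1/\|Qy\|)$ off a subspace of complex codimension at least two. The first term thus equals $\mathrm i\xi\,\mathbb E[e^{\mathrm i\xi Z}\Gamma]$.

For the second term, (9) gives $\Phi_A(\zeta)=-\gamma V\zeta^2+O(V|\zeta|^3e^{|\zeta|})$. By (8) and (10), the variable $\Phi_A(\zeta)+\gamma$ has mean $O(V^{-1/2})$ and $L^2$ norm $O(1)$. It is also independent of $D$. By (12), replacing $e^{\mathrm i\xi Z}$ with $e^{\mathrm i\xi D}$ costs $O(|\xi|V^{-1/2})$. Hence the second term is $O((1+|\xi|)V^{-1/2})$.

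By (13) and (14), the function $\chi(\xi)=\mathbb Ee^{\mathrm i\xi Z}$ satisfies

$$\chi'(\xi)=-\xi\,\omega(A)\chi(\xi)+O\big((1+|\xi|)V^{-1/2}\big),\qquad\chi(0)=1.$$

Since $\omega(A)\ge0$, integration gives $|\chi(\xi)-e^{-\xi^2\omega(A)/2}|\le C(1+\xi^2)V^{-1/2}$. Finally, (12) allows us to replace $Z$ by $D$. □

*Proof of Theorem 4.1.* Decompose

$$M(s-\eta)=\mathrm{tr}[P_2(P_1-\Pi_1)]+\mathrm{tr}[\Pi_1(P_2-\Pi_2)].$$

Given $P_2$, Proposition 4.4 applies to the first term, with variance $\omega_1(P_2)$.

By (3), $\omega_1(A)$ is the sum of $\mathrm{tr}(\Lambda_1A\Lambda_1A)/V_1$ and a quadratic polynomial with bounded coefficients. The arguments of this polynomial are $\mathrm{tr}(BA)/V_1$ for $B\in\{\Lambda_1,\Lambda_1^2,\Lambda_1\Pi_1\}$, and they lie in $[-1,1]$ when $\|A\|\le1$. Lemma 4.3, applied to $P_2$, therefore gives

$$\omega_1(P_2)=\omega_1(\Pi_2)+\frac{\mathrm{tr}^2(\Lambda_1\Lambda_2)}{V_1V_2}+O_{L^4}(V_1^{-1}).$$

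We may thus replace $e^{-\xi^2\omega_1(P_2)/2}$ by the corresponding deterministic factor, at a cost $O(\xi^2/V_1)$. Proposition 4.4, applied to the second term with $A=\Pi_1$, completes the proof. □

## 5. AN EXTREMAL SCENARIO UNDER $\mathrm H_0$

We now show that a single family of covariances limits both of the preceding results. Assume that $N_1\le N_2$ and $N_k/M\to c_k\in(0,1)$, and take

$$R_1=R_2=\mathrm{diag}\big(I_{N_1},\ \kappa^{-1}I_{M-N_1}\big), \tag{15}$$

where $\kappa=\kappa(M)\to\infty$. This covariance has full rank, spectral norm one and condition number $\kappa$. It therefore satisfies the hypotheses of [1, Theorem 4.1].

**Theorem 5.1.** In the scenario (15), we have $\liminf M\sigma>0$, and the following statements hold.

(a) If $\kappa=o(M^2)$, then $\tilde s$ converges in law to $\mathcal N(0,1)$. If in addition $N_1=N_2$, then $M(s-\eta)$ converges in law to $\mathcal N(0,1/8)$.

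(b) If $\kappa/M^2\to\lambda\in(0,\infty)$, then $\tilde s$ is almost surely bounded above by a constant independent of $M$. Furthermore, there are no deterministic $a_M$ and $b_M>0$ such that $(s-a_M)/b_M$ converges in law to $\mathcal N(0,1)$, even along a subsequence.

*Proof.* Let $E$ be the projection onto the last $M-N_1$ coordinates, and put $\delta=\mathrm{tr}(E\Pi_1)$. The two eigenvalues of $\Pi_1$ are $1-\delta/N_1$ and $\delta/(M-N_1)$. Comparing their odds gives $\kappa\delta^2=(N_1-\delta)(M-N_1-\delta)$. Hence

$$\delta\le M/\sqrt\kappa,\qquad V_1\le2\delta. \tag{16}$$

The eigenvalues of $\Pi_1$ thus tend to $1$ and $0$. Also $\|\Lambda_1\|\to0$, and each of the two blocks of $\Lambda_1/V_1$ has trace tending to $1/2$.

Since $\Pi_2\succeq\Pi_1$, the eigenvalues of $\Pi_2$ tend to $1$ and $1-q$, where $q=(1-c_2)/(1-c_1)>0$. Substituting in (3) gives $\omega_1(\Pi_2)\to q^2/16$, so that $\liminf M\sigma\ge q/4$. If $N_1=N_2$, the three terms of (4) tend to $1/16$, $1/16$ and $0$. Part (a) now follows from Corollary 4.2.

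For (b), let $Y=N_1-Ms=\mathrm{tr}[P_1(I-P_2)]\ge0$. By (16),

$$0\le N_1-M\eta=\mathrm{tr}[\Pi_1(I-\Pi_2)]\le V_1,$$

and $V_1$ is bounded. Hence $\tilde s\le V_1/(M\sigma)$, which proves the first claim. By Theorem 3.1, the fourth moments of $Y$ are bounded as well.

Suppose that $(Y-a_M')/b_M'$ converges in law to $\mathcal N(0,1)$ along a subsequence, with $b_M'>0$. Nonnegativity of $Y$ forces $a_M'/b_M'\to\infty$, and tightness forces $a_M'$ to be bounded. Thus $b_M'\to0$, and $Y-a_M'\to0$ in probability. The fourth moment bound then gives $\mathrm{Var}\,Y\to0$. It remains to exclude this.

By invariance under block-diagonal unitary matrices, $\mathbb E(I-P_2)=q_+(I-E)+q_-E$ for some scalars $q_\pm$. Lemma 3.5 gives $q_+\to0$ and $q_-\to q$. Conditioning on $P_1$, we obtain

$$\mathrm{Var}\,Y\ge(q_--q_+)^2\,\mathrm{Var}\,d_\kappa,\qquad d_\kappa=\mathrm{tr}(EP_1)=\mathrm{tr}\big[W_-(\kappa W_++W_-)^{-1}\big].$$

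Here $W_+$ and $W_-$ are the Gram matrices of the first $N_1$ rows and of the last $M-N_1$ rows of $G_1$.

The matrix $W_+$ has density proportional to $e^{-\mathrm{tr}\,W}$ on the positive definite cone. For $x>0$, the event $\mathcal E_x=\{W_+\succ xW_-\}$ therefore has probability

$$\mathbb P(\mathcal E_x)=\mathbb Ee^{-x\,\mathrm{tr}\,W_-}=(1+x)^{-N_1(M-N_1)}. \tag{17}$$

Moreover, conditionally on $\mathcal E_x$, the pair $(W_+-xW_-,\,(1+x)W_-)$ has the unconditional law of $(W_+,W_-)$.

Off the event $\mathcal E_{1/\kappa}$ we have $d_\kappa\ge1/2$. By (17),

$$\liminf\mathbb P(d_\kappa\ge1/2)\ge1-e^{-c_1(1-c_1)/\lambda}>0.$$

Now take $x=\ell/\kappa$ for a fixed $\ell>0$. Conditionally on $\mathcal E_x$, the variable $d_\kappa$ has the law of $d_{\kappa'}/(1+\ell)$, where $\kappa'=\kappa(1+x)/(1+\ell)$. Lemma 3.5 and (16), applied at $\kappa'$, give

$$\mathbb E[d_\kappa\mid\mathcal E_x]\le\frac{3+M\sqrt{(1+\ell)/\kappa}}{1+\ell}.$$

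Choose $\ell=\ell(\lambda)$ so that the right side is at most $1/8$ for all large $M$. Markov's inequality and (17) then give

$$\liminf\mathbb P(d_\kappa\le1/4)\ge\tfrac12e^{-\ell c_1(1-c_1)/\lambda}>0.$$

Thus $\mathrm{Var}\,d_\kappa$ stays away from zero, and so does $\mathrm{Var}\,Y$. This is the required contradiction. □

Part (b) holds for arbitrarily small $\lambda$ and for every pair of limiting ratios. Hence the condition $o(M^2)$ in Corollary 4.2 cannot be relaxed to any fixed multiple of $M^2$. This does not contradict [1, Theorem 4.1], which is a consistency statement. It shows that the hypotheses of that theorem do not ensure a Gaussian law, even when the normalisation parameters are known exactly.

Part (a) shows that the variance bound $1/8$ in Lemma 2.1 is attained in the limit. It also shows that, for each fixed $t$, the worst-case probability in (5) is at least $\mathbb P(|\mathcal N(0,1/8)|\ge t)$. The scale $1/M$ and the exponent $t^2$ are therefore optimal, and necessarily $c\le4$.

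## 6. CONCLUSION

The range of condition numbers over which the projection–Frobenius similarity admits a Gaussian normalisation has been determined for complex Gaussian observations. For proportional dimensions and non-degenerate variance, the limit law holds for condition numbers $o(M^2)$ and can fail at every fixed multiple of $M^2$. The centring, the $1/M$ scale and sub-Gaussian tails hold for all full-rank covariances. By a union bound, with probability at least $1-\alpha$, all pairwise similarities among $K$ independent observation matrices lie within $M^{-1}\sqrt{c^{-1}\log(K^2/\alpha)}$ of their deterministic equivalents. We have not analysed the estimators of [1] under ill-conditioning, nor the limit law of $\tilde s$ when $M\sigma\to0$. The best constant in (5) also remains open.
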